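# Gradients Cannot Follow the Leader: Query and Memory Trade-offs for Online Convex Optimization with Cumulative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal methods for online convex optimization attain logarithmic regret when every loss is curved. Follow-the-leader needs less: its regret is $O(\log T)$ as soon as the *cumulative* losses are strongly convex. We determine how much of the original functions a learner must see, and how much it must remember, to exploit this condition. In fixed dimension $d\ge 36(1+q)$, with $T^q$ gradient queries per round, the minimax regret is $T^{1/2-\Theta(\sqrt{(1+q)/d})}$. Hence one gradient per round gives $T^{1/2-\Theta(1/\sqrt d)}$, and logarithmic regret takes $T^{\Theta(d)}$ queries per round. Smoothness does not remove the obstacle: in dimension $O(\log^2T)$, polynomially many queries still leave regret $T^{1/2-\varepsilon}$. Furthermore, a learner that sees every function in full but keeps only $M$ bits suffers regret $\widetilde\Omega(\sqrt T/M)$, even on losses with polylogarithmic descriptions. A learner that stores $M$ losses can achieve $\widetilde O(d\sqrt T/M+1)$.

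## 1. Introduction

In online convex optimization (OCO), a learner repeatedly picks a point $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ and pays $f_t(x_t)$, where $f_t$ is a convex function that it does not know in advance. After $T$ rounds it is judged by its regret

$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

Online gradient descent (OGD) guarantees $O(\sqrt T)$ regret (Zinkevich, 2003), and logarithmic regret is possible for strongly convex or exp-concave losses (Hazan et al., 2007). Universal methods obtain these rates without being told which one applies. MetaGrad (van Erven and Koolen, 2016) and Maler (Wang et al., 2019) give their experts surrogate losses built from one gradient. The strategy USC of Zhang et al. (2022) lets its experts work on the original functions, at the cost of several gradient queries per round, because surrogates may discard useful structure.

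This raises a basic question: *how much of the original functions does a learner need?* For the three classical function classes, one gradient per round and $\mathrm{poly}(d)$ stored numbers are enough. We show that the answer changes completely after a natural relaxation.

Suppose that only the cumulative loss $F_t=f_1+\dots+f_t$ is $\lambda t$-strongly convex. Individual losses may then be linear, or curved in only some directions or regions. Follow-the-leader (FTL), which plays the minimizer of $F_{t-1}$, still has $O(\log T)$ regret, with no tuning and no dependence on $d$. One would like a universal method to cover this case. To our knowledge, however, the best bounds for gradient-based methods are the generic $O(\sqrt T)$ and $\Omega(\log T)$.

**Gradient Feedback.** Let the learner make $T^q$ first-order queries to each loss.

- For $d\ge36(1+q)$, every algorithm suffers regret at least $T^{1/2-3\sqrt{(1+q)/d}}$ (Theorem 1). This covers USC with any collection of gradient-based experts that respects the query budget.
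- For smooth losses with a constant condition number, the regret remains $\Omega(T^{1/2-\varepsilon})$ in dimension $O(\log^2T)$ (Theorem 2).
- A randomized cutting-plane strategy attains $O(T^{1/2-\frac1{40}\sqrt{(1+q)/d}})$ without knowing $\lambda$ (Theorem 3). For $q=0$, it uses only the gradient at the point it plays.

**Bounded Memory.** Now let the learner see each loss in full.

- With $M$ bits of memory, its regret is $\widetilde\Omega(\sqrt T/M)$ in dimension $\log^2T$, and nearly as large in large constant dimension (Theorem 4).
- Storing $M$ sampled losses gives regret $\widetilde O(d\sqrt T/M+1)$ (Theorem 5).

In polylogarithmic dimension, the memory needed to imitate FTL is therefore $\widetilde\Theta(\sqrt T)$.

**Organization.** Section 2 discusses related work. Section 3 treats gradient feedback, and Section 4 treats bounded memory. Section 5 contains the proofs, and Section 6 lists open questions.

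## 2. Related Work

### 2.1 Universal Algorithms

Adaptive online gradient descent (Bartlett et al., 2007) observes the strong convexity modulus $\lambda_t$ of each loss, and its bound depends on the sums $\lambda_1+\dots+\lambda_t$. These sums can be zero even when $F_t$ is strongly convex. MetaGrad, Maler, USC and later refinements (Yan et al., 2024) assume a common modulus, which they do not need to know. Kamijima and Ito (2024) show that $k$ uncurved rounds cost such methods an additional $O(\sqrt{k\log T})$. Asgari (2026) gives a related bound, and points out that it does not extend to curvature of the cumulative loss.

### 2.2 Cumulative Curvature

The standard analysis of FTL needs curvature only of the cumulative losses (Kalai and Vempala, 2005; McMahan, 2017). Charikar et al. (2026) determine the full-information minimax regret for prescribed sequences of cumulative moduli, and extend the upper bound to non-convex losses. Their algorithm optimizes over all past functions. Garber (2019) obtains logarithmic regret for OGD without strong convexity, for structured losses on polytopes.

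Gradient feedback is known to be weaker than full information when $d$ grows polynomially with $T$. Minimizing a single nonsmooth function is then hard, whereas implicit updates handle a repeated function easily (Campolongo and Orabona, 2020). Our separation holds in fixed dimension, where $O(\log T)$ queries minimize any one loss to accuracy $1/\mathrm{poly}(T)$.

### 2.3 Memory and Communication

Memory lower bounds are known for convex optimization (Marsden et al., 2022) and for the experts problem (Srinivas et al., 2022; Peng and Rubinstein, 2023). They are polynomial in the dimension or the number of experts, while ours are polynomial in the horizon.

Our lower bounds use the information argument for the one-way index problem (Kremer et al., 1999), repeated as in round elimination (Miltersen et al., 1998). Hiding data in points in convex position is familiar from streaming linear programming (Assadi et al., 2019) and streaming SVMs (Andoni et al., 2020). The new difficulty is to keep every prefix strongly convex, without revealing the comparator or letting the learner outperform it.

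Our algorithms borrow random cutting planes (Clarkson, 1995; Bertsimas and Vempala, 2004) and online sensitivity sampling (Langberg and Schulman, 2010; Cohen et al., 2016). The negative Bregman term in (2) below is also exploited by Yan et al. (2024).

## 3. Gradient Feedback

### 3.1 Preliminaries

Norms are Euclidean, and $[z]_+=\max\{z,0\}$. The losses are fixed before the game, $T$ is known, and algorithms may be randomized.

**Assumption 1.** Each $f_t$ is convex on $\mathcal X$ and comes with a measurable choice of subgradient $\nabla f_t$ satisfying $\|\nabla f_t(x)\|\le G$.

**Assumption 2.** The domain $\mathcal X\subset\mathbb R^d$ is a convex body of diameter at most $D$.

**Assumption 3.** For every $t\le T$, the function $F_t(x)-\frac{\lambda t}2\|x\|^2$ is convex on $\mathcal X$.

Under these assumptions, the iterates of FTL satisfy

$$\tfrac{\lambda t}2\|x_t-x_{t+1}\|^2\le F_t(x_t)-F_t(x_{t+1})\le f_t(x_t)-f_t(x_{t+1})\le G\|x_t-x_{t+1}\|.$$

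The regret of FTL equals $\sum_t\big(F_t(x_t)-F_t(x_{t+1})\big)$, so

$$\mathrm{Reg}_T(\mathrm{FTL})\le\frac{2G^2}\lambda(1+\ln T).\tag{1}$$

**Definition 1.** After playing $x_t$, a *$Q$-query algorithm* adaptively chooses at most $Q$ points $x\in\mathcal X$ and receives $f_t(x)$ and $\nabla f_t(x)$. It has no other access to $f_t$. Its memory and computation are unrestricted.

Our algorithms use a parameter-free learner, obtained by combining Orabona and Pál (2016) with the constraint reduction of Cutkosky and Orabona (2018).

**Lemma 1.** Let $D=1$ and $c\in\mathcal X$. There is a deterministic algorithm $\mathrm{PF}(c)$ that stores $O(d)$ numbers and, for any vectors with $\|g_t\|\le1$, plays points $x_t\in\mathcal X$ such that

$$\sum_{t=1}^n\langle g_t,x_t-u\rangle\le C_0\Big(1+\|u-c\|\sqrt{n\ln(n+1)}\Big)\qquad\text{for all }n\text{ and all }u\in\mathcal X,$$

where $C_0$ is an absolute constant.

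### 3.2 Motivations

Suppose that after $T/2$ rounds the learner knows the minimizer $u$ of the cumulative loss only to within distance $\delta$. Random linear losses can then inflict regret of order $\delta\sqrt T$. The adversary therefore wants to supply curvature while hiding $u$. Its losses should also be minimized at $u$, since otherwise the learner can build up negative regret.

Two functions can achieve this together. Let $\varphi$ and $\psi$ be strongly convex, with $\varphi(u)=\psi(u)=0$ and $\varphi+\psi\ge0$. Each of $[\varphi]_+$ and $[\psi]_+$ can vanish on a large set, yet their sum is strongly convex. The adversary first hides $\varphi$ among many decoys. It then shows $\psi$, which tells the learner which candidate mattered only after the chance to inspect it has passed.

The exponent $1/\sqrt d$ comes from balancing two effects.

1. A Lipschitz function can have curvature $\kappa$ on a ball of radius $1/\kappa$. Near $u$, therefore, $t$ rounds can pay in advance for the curvature of $\kappa t$ rounds. So $m$ repetitions bridge the time from $\sqrt T$ to $T$ when $\kappa\approx T^{1/(2m)}$.
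2. Each repetition has $d/m$ coordinates in which to place about $QT$ decoys. This shrinks the construction by a factor of about $(QT)^{2m/d}$.

Thus $\delta\approx T^{-1/(2m)}(QT)^{-2m/d}$. For $Q=T^q$, the best $m$ is of order $\sqrt{d/(1+q)}$.

### 3.3 Lower Bounds

**Theorem 1.** Fix $q\ge0$ and $d\ge36(1+q)$, and let $\mathcal X$ be the unit ball. For all sufficiently large $T$ and every $\lceil T^q\rceil$-query algorithm, there are losses satisfying Assumptions 1 and 3 with $G=4$ and $\lambda=1$ such that

$$\mathbb E[\mathrm{Reg}_T]\ge T^{\frac12-3\sqrt{(1+q)/d}}.$$

**Remark:** By (1), FTL has regret at most $32(1+\ln T)$ on the same losses. Theorem 1 shows that subpolynomial regret requires $T^{\Omega(d)}$ queries per round. Conversely, $T^{O(d)}$ queries on a grid determine each loss to within $T^{-3}$. Following the leader of these approximations adds only $O(1)$ to (1).

The next result shows that kinks are not the source of the difficulty.

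**Theorem 2.** There are absolute constants $G$ and $H$ with the following property. For every $q\ge0$ and $\varepsilon\in(0,1/2)$, there is $\lambda>0$ such that, for all sufficiently large $T$, every $\lceil T^q\rceil$-query algorithm has expected regret $\Omega(T^{1/2-\varepsilon})$ on some sequence of $H$-smooth losses satisfying Assumptions 1 and 3. The domain is the unit ball in dimension $d=O(\log^2T)$.

### 3.4 Our Strategy

We rescale so that $G=D=1$. For $0\le q\le d-1$, set $Q=\lceil T^q\rceil$ and

$$\alpha=\frac1{40}\sqrt{\frac{1+q}d},\quad \epsilon=T^{-3\alpha},\quad n=\lceil T^{7\alpha}\rceil,\quad b=n\lceil\sqrt T\rceil,\quad J=\Big\lfloor\frac{T^{1-2\alpha}}b\Big\rfloor,\quad T_0=Jb.$$

Algorithm 1 spends $T_0$ rounds shrinking a set of candidate comparators, and then centers a parameter-free learner in that set. It discards points that perform badly on a single block. This is safe because OGD gains enough against such a point to pay for the rest of the game.

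**Algorithm 1: Random Cuts**

1. Set $P_1=\mathcal X$. Initialize projected OGD with step size $1/\sqrt{T_0}$.
2. For each block $k=1,\dots,J$ of $b$ consecutive rounds:
   - Draw $Q$ *probes* independently and uniformly from $P_k$.
   - Split the block into $n$ equal parts, and independently mark one uniformly random round in each.
   - In an unmarked round, play and update OGD. In a marked round, play the first probe and query the gradient at every probe.
   - For each probe $y$, let $\hat g_k(y)$ be the average of its $n$ gradients. Set
   $$P_{k+1}=\{z\in P_k:\langle\hat g_k(y),z-y\rangle\le3\epsilon\text{ for every probe }y\}.$$
   If this set has volume below $\epsilon^d\,\mathrm{vol}(\mathcal X)$, set $P_{k+1}=P_k$ instead.
3. Pick any $c\in P_{J+1}$, and run $\mathrm{PF}(c)$ on the gradients of the remaining rounds.

**Theorem 3.** Under Assumptions 1, 2 and 3 with $G=D=1$, Algorithm 1 satisfies

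$$\mathbb E[\mathrm{Reg}_T]=O\Big(T^{\frac12-\frac1{40}\sqrt{(1+q)/d}}\Big),$$

where the constant depends only on $d$, $q$ and $\lambda$. Without Assumption 3, its regret is $O(\sqrt{T\log T})$.

**Remark:** Theorems 1 and 3 determine the gap between the minimax exponent and $1/2$ up to an absolute constant factor, jointly in $d$ and $q$. The upper bound uses no function values, while the lower bound allows them.

## 4. Bounded Memory

Each loss in Theorem 1 has many pieces. We now turn to simple losses that the learner sees in full.

### 4.1 Preliminaries and Lower Bound

**Definition 2.** An *$M$-bit algorithm* keeps a state in $\{0,1\}^M$. Its play $x_t$ is a function of the state, the round index and a random seed. It then sees all of $f_t$ and updates the state arbitrarily. The seed does not count as memory.

**Theorem 4.** Let $\mathcal X$ be the unit ball and $M\ge1$. For every $M$-bit algorithm, there are losses satisfying Assumptions 1 and 3 with $G=4$ and $\lambda=1$ such that:

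1. If $d\ge\log_2^2T$, then $\mathbb E[\mathrm{Reg}_T]\ge c_0\sqrt T/(M\log^3T)-1$, where $c_0>0$ is an absolute constant.
2. If $d\ge36$ is fixed and $T$ is sufficiently large, then $\mathbb E[\mathrm{Reg}_T]\ge T^{1/2-3/\sqrt d}/M-1$.

The losses come from a known family whose members are described by $O(\log^2T)$ bits.

### 4.2 Motivations

Let $\sigma_t(y)=f_t(y)-f_t(x_t)-\langle\nabla f_t(x_t),y-x_t\rangle$ be the part of the loss that linearization discards, and let $\Phi_t=\sigma_1+\dots+\sigma_t$. For every comparator $u$,

$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)=\sum_{t=1}^T\langle\nabla f_t(x_t),x_t-u\rangle-\Phi_T(u).\tag{2}$$

The function $\Phi_t$ is nonnegative and $\lambda t$-strongly convex. A comparator far from its minimizer therefore pays a large penalty in (2). So it is enough to center the learner at a constant-factor approximate minimizer of $\Phi_t$. Because the residuals $\sigma_t$ are nonnegative, a small weighted sample provides one.

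### 4.3 Our Strategy

Again let $G=D=1$. Choose $\delta\in(0,1]$, and set $\nu_t=2+\delta^2t$ and $L=C_1d\ln T$ for a sufficiently large absolute constant $C_1$.

**Algorithm 2: Residual Sampling**

Start with $\hat\Phi_0=0$. In round $t$:

1. If $t-1\in\{0,1,2,4,8,\dots\}$, start a new copy of $\mathrm{PF}(c)$, where $c$ minimizes $\hat\Phi_{t-1}$ over $\mathcal X$.
2. Play the point $x_t$ of the current copy, and update it with $\nabla f_t(x_t)$.
3. Compute
$$p_t=\min\Big\{1,\ \frac1T+L\max_{y\in\mathcal X}\frac{\sigma_t(y)}{\hat\Phi_{t-1}(y)+\nu_t}\Big\}.$$
4. With probability $p_t$, store $\sigma_t$ and set $\hat\Phi_t=\hat\Phi_{t-1}+\sigma_t/p_t$. Otherwise set $\hat\Phi_t=\hat\Phi_{t-1}$.

**Theorem 5.** Suppose Assumptions 1, 2 and 3 hold with $G=D=1$ and $\lambda\le1$. With probability at least $1-2/T$, Algorithm 2 stores $O\big(d\log^2T/(\delta\sqrt\lambda)\big)$ losses, each with $O(d)$ additional numbers, and

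$$\mathrm{Reg}_T=O\Big(\delta\sqrt{\frac{T\log T}\lambda}+\frac{\log^3T}\lambda\Big).$$

**Remark:** For constant $\lambda$, storing $M$ losses gives regret $\widetilde O(d\sqrt T/M+1)$. Apart from the usual distinction between real numbers and bits, this matches the first part of Theorem 4 up to logarithmic factors when $d$ is polylogarithmic in $T$.

## 5. Analysis

### 5.1 A Lemma on Hidden Tables

The three lower bounds share one random structure. Fix integers $m\ge1$, $p\ge2$ and $N\ge2$ with $mp+1\le d$. A cap of Euclidean radius $\theta\le1$ on the unit sphere of $\mathbb R^p$ has normalized area at most $\theta^{p-1}$. A greedy choice with $\theta=N^{-1/(p-1)}$ therefore gives a set $\mathcal A$ of $N$ unit vectors, called *addresses*, such that

$$\langle a,a'\rangle\le1-\gamma\quad\text{for }a\ne a',\qquad\text{where }\gamma=\tfrac12N^{-2/(p-1)}.\tag{3}$$

Given radii with $\sum_{j=1}^{m+1}\delta_j^2\le1$, define

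$$\mathcal U=\big\{(\delta_1a_1,\dots,\delta_ma_m,\delta_{m+1}s,0,\dots,0):a_j\in\mathcal A,\ s=\pm1\big\}\subset\mathbb R^d.$$

We write $x^j$, $x^{\le j}$ and $x^{>j}$ for the projections of $x$ onto the indicated groups of coordinates. We identify $x^{m+1}$ with a scalar.

Draw independent uniform signs $\xi_t$ for $t>T/2$, and let $s$ be their majority, with ties broken by a fair coin. Draw $a_1,\dots,a_m$ uniformly from $\mathcal A$, and let $u\in\mathcal U$ be the resulting point.

The $j$-th *table* $\mathcal V_j=(v_j(a))_{a\in\mathcal A}$ has $v_j(a_j)=u$. Every other entry $v_j(a)$ is drawn independently and uniformly from the points of $\mathcal U$ that agree with $u$ in the first $j-1$ groups and have $j$-th group $\delta_ja$. We call $v_j(a)^{>j}$ the *tail* of the entry.

We consider random losses with two properties.

**(H1)** The losses in rounds $t\le T/2$ are nonnegative. These rounds contain fixed disjoint intervals $I_1<\dots<I_m$, and the losses in $I_j$ are determined by $\mathcal V_j$. Every other loss in these rounds is determined by $u^{\le j}$, where $j$ is the number of intervals that precede it.

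**(H2)** For $t>T/2$,
$$f_t(x)=-\xi_tx^{m+1}+\tfrac12\big[|x^{m+1}|-\delta_{m+1}\big]_+^2+w(x),$$
where $w\ge0$ is a fixed function that vanishes on $\mathcal U$.

The *state* of a learner is everything it carries into the next round, including its seed. The learner has *capacity* $L$ if, for each $j$, its state after $I_j$ is determined by its state before $I_j$ and a message taking at most $e^L$ values.

**Lemma 2.** If (H1) and (H2) hold, the learner has capacity $L$, and $N\ge200m^2L$, then

$$\mathbb E[\mathrm{Reg}_T]\ge0.3\,\delta_{m+1}\sqrt T-1-\mathbb E\sum_{t\le T/2}f_t(u).$$

*Proof.* Let $Z$ be the state after round $\lfloor T/2\rfloor$. We first show that $Z$ says little about $s$.

Let $\mathcal H_j$ be the experiment in which, for each $i\le j$, the tail of $v_i(a_i)$ is replaced by an independent uniform tail. Then $\mathcal H_0$ is the true experiment. By (H1), $Z$ and $s$ are independent in $\mathcal H_m$.

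To compare $\mathcal H_{j-1}$ with $\mathcal H_j$, condition on the seed, on $u^{\le j-1}$, and on the first $j-1$ tables. These have the same law in both experiments. In both, the tails $\tau(a)$ of $\mathcal V_j$ are independent and uniform, and $a_j$ is uniform and independent of them. The message $Y$ for $I_j$ is a function of these tails.

The only difference is that $u^{>j}=\tau(a_j)$ in $\mathcal H_{j-1}$, whereas $u^{>j}$ is an independent uniform tail in $\mathcal H_j$. The pair $(Z,s)$ is generated from $(Y,a_j,u^{>j})$ in the same way in both. By Pinsker's and Jensen's inequalities, its two laws are within total variation distance

$$\frac1N\sum_{a\in\mathcal A}\sqrt{\tfrac12I(Y;\tau(a))}\le\sqrt{\frac L{2N}}\le\frac1{20m}.$$

Here independence of the tails gives $\sum_aI(Y;\tau(a))\le I(Y;\tau)\le L$.

Summing over $j$, the laws of $(Z,s)$ in $\mathcal H_0$ and $\mathcal H_m$ are within distance $1/20$. Let $\mu(Z)=\mathbb E[s\mid Z]$ in the true experiment. Then

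$$\mathbb E|\mu(Z)|=\mathbb E[s\,\mathrm{sign}\,\mu(Z)]\le0.1.$$

We turn to the rounds $t>T/2$. The signs $\xi$ are independent of $Z$ given $s$. Given $Z$, they therefore have density $1+\mu(Z)\,\mathbb E[s\mid\xi]\le2$ with respect to the uniform law.

Write $x_t^{m+1}=z_t+e_t$, where $z_t$ is the projection of $x_t^{m+1}$ onto $[-\delta_{m+1},\delta_{m+1}]$. By (H2), the learner's total loss in these rounds is at least $-A-B$, where

$$A=\sum_{t>T/2}\xi_tz_t,\qquad B=\sum_{t>T/2}\big(\xi_te_t-e_t^2/2\big).$$

Fix $Z$. Both $z_t$ and $e_t$ depend only on earlier signs. Under the uniform law, it follows that $\mathbb EA=0$, $\mathbb E|A|\le\delta_{m+1}\sqrt T$ and $\mathbb Ee^B\le1$. Under the true law, we obtain

$$\mathbb E[A\mid Z]\le|\mu(Z)|\,\delta_{m+1}\sqrt T,\qquad\mathbb E[B\mid Z]\le\ln\mathbb E[e^B\mid Z]\le\ln2.$$

The earlier losses are nonnegative, so the learner's expected total loss is at least $-0.1\,\delta_{m+1}\sqrt T-1$.

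In the rounds $t>T/2$, the point $u$ has total loss $-\delta_{m+1}|\sum_t\xi_t|$. The second and fourth moments give $\mathbb E|\sum_t\xi_t|\ge\sqrt{T/6}\ge0.4\sqrt T$. Comparing the learner with $u$ proves the lemma. ∎

By averaging, the bound of Lemma 2 also holds for some fixed loss sequence in the support.

### 5.2 Proof of Theorems 1 and 4

Let $W=1$ for Theorem 1 and $W=N$ for Theorem 4. Assume for now that $W\le\sqrt T/8$ and $K:=T^{1/(2m)}\ge2$. Set

$$\kappa=16WK,\qquad\delta_1=\dots=\delta_{m+1}=\delta=\frac\gamma{4(m+1)\kappa},\qquad r=\delta\sqrt{m+1}.$$

Every point of $\mathcal U$ has norm $r$. Moreover, $4\kappa r^2=\gamma\delta$ and $\kappa r\le1/8$.

**The pieces.** Let $w(x)=\frac12[\|x\|^2-r^2]_+$. Let $\omega$ be the Huber function, equal to $\frac\kappa2\|x\|^2$ for $\|x\|\le1/\kappa$ and to $\|x\|-\frac1{2\kappa}$ otherwise. Its Bregman divergence at $v\in\mathcal U$ is

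$$B_v(x)=\omega(x)-\kappa\langle v,x\rangle+\tfrac\kappa2r^2\ge0,$$

which equals $\frac\kappa2\|x-v\|^2$ when $\|x\|\le1/\kappa$. With $n_{j,v}=v^j/\delta-\kappa v^{>j}$, define

$$\varphi_{j,v}(x)=B_v(x)+\langle n_{j,v},x-v\rangle,\qquad\psi_{j,v}(x)=B_v(x)-\langle n_{j,v},x-v\rangle.$$

These functions are convex and differentiable, with gradient norm at most $2+2\kappa r\le3$. They have three further properties.

**(a)** Both vanish at $v$, their sum is nonnegative, and both are $\kappa$-strongly convex on the ball $\|x\|\le1/\kappa$.

**(b)** If $v'\in\mathcal U$ differs from $v$ in group $j$, then (3) gives
$$\varphi_{j,v}(v')\le2\kappa r^2-\gamma\delta+2\kappa r^2=0.$$

**(c)** The function $\psi_{j,v}$ depends on $v$ only through $v^{\le j}$, because the linear terms in the tail cancel:
$$\psi_{j,v}(x)=\omega(x)-\langle\kappa v^{\le j}+v^j/\delta,\,x\rangle+\tfrac\kappa2r^2+\delta-\kappa\delta^2(m+1-j).$$

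**The losses.** Let $t_j=\lfloor TK^{j-m}/2\rfloor$ for $0\le j\le m$, and let $t_{m+1}=T$. Then

$$t_0\le\sqrt T/2,\qquad t_1\ge4W,\qquad2t_j\le t_{j+1}\le2Kt_j\quad(0\le j\le m).$$

In rounds $t\le t_0$, the loss is $\omega+w$. For $1\le j\le m$, let $n_j=\lfloor t_j/(4W)\rfloor\ge t_j/(8W)$, and let $I_j$ consist of the first $Wn_j$ rounds of $(t_{j-1},t_j]$.

- If $W=1$, every loss in $I_j$ is $\max_a[\varphi_{j,v_j(a)}]_++w$.
- If $W=N$, each of the $N$ losses $[\varphi_{j,v_j(a)}]_++w$ appears $n_j$ times in $I_j$, in a fixed order of addresses.

At least $n_j$ rounds of $(t_{j-1},t_j]$ remain, and their loss is $[\psi_{j,u}]_++w$. The rounds after $t_m$ follow (H2). All losses are convex and $4$-Lipschitz on the unit ball, and (H1) holds by (c).

**Cumulative curvature.** Let $\varphi=\max_a\varphi_{j,v_j(a)}$ if $W=1$, and $\varphi=\varphi_{j,u}$ if $W=N$. Let $\psi=\psi_{j,u}$. Since $u$ is an entry of the table, (a) gives $\varphi+\psi\ge0$. Hence

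$$[\varphi]_++[\psi]_+=\max\{\varphi,\ \psi,\ \varphi+\psi\},$$

which is $\kappa$-strongly convex on $\|x\|\le1/\kappa$.

On this ball, $F_t$ therefore has modulus at least $n_j\kappa\ge2Kt_j\ge t$ for $t\in(t_j,t_{j+1}]$ with $j\ge1$. For $t\le t_1$, the copies of $\omega$ give modulus at least $\kappa\min\{t,t_0\}\ge t$. On the region $\|x\|>r$, the $t$ copies of $w$ give local modulus $t$.

The open regions $\|x\|<1/\kappa$ and $\|x\|>r$ cover $\mathbb R^d$. So $F_t-\frac t2\|\cdot\|^2$ is locally convex, and hence convex. Assumption 3 holds with $\lambda=1$.

**The regret.** By (a) and (b), $f_t(u)=0$ for $t_0<t\le t_m$. The first $t_0$ rounds cost $u$ a total of $t_0\gamma\delta/8\le\delta\sqrt T/32$. If the learner has capacity $L\le N/(200m^2)$, Lemma 2 gives

$$\mathbb E[\mathrm{Reg}_T]\ge\frac{\delta\sqrt T}4-1=\frac{\sqrt T}{512(m+1)\,W\,T^{1/(2m)}\,N^{2/(p-1)}}-1.\tag{4}$$

**Theorem 1.** Within $I_j$, define the subgradient of the maximum using its first maximizing piece, and take it to be zero if no piece is positive. An oracle answer is then determined by the query point and one element of $\mathcal U\cup\{\text{none}\}$. A $Q$-query algorithm thus has capacity $QT\ln(2N^m+1)$. For fixed $d$ and $q$, the choice $N=\lceil QT\ln^2T\rceil$ is admissible when $T$ is large.

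Let $\rho=\sqrt{d/(1+q)}\ge6$, and take $m=\lceil\rho/2\rceil\le2\rho/3$ and $p=\lfloor(d-1)/m\rfloor$. Then $p-1\ge d/m-2\ge\frac76\rho(1+q)$, so

$$\frac1{2m}+\frac{2(1+q)}{p-1}\le\frac{19}{7\rho}<\frac3\rho.\tag{5}$$

Substituting (5) into (4) with $W=1$ proves Theorem 1.

**Theorem 4.** An $M$-bit algorithm has capacity $M$, so we take $W=N=200m^2M$.

For the first part, let $m=\lfloor\frac12\log_2T\rfloor$ and $p=\lceil\log_2T\rceil+1$. If $N\le\sqrt T/8$, then $mp+1\le\log_2^2T$, $2\le K\le4$ and $N^{2/(p-1)}\le2$. The claim follows from (4).

For the second part, use the values of $m$ and $p$ from Theorem 1 with $q=0$. If $N\le\sqrt T/8$, then (4) and (5) give the claim.

In both parts, if $N>\sqrt T/8$, the claimed bound is nonpositive, provided $c_0$ is small or $T$ is large, respectively. The constant sequence $f_t=\frac12\|\cdot\|^2$ then suffices. Finally, each loss is specified by its type, an index $j$ and a point of $\mathcal U$. This takes $O(m\log N)=O(\log^2T)$ bits. ∎

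### 5.3 Proof of Theorem 2

Let $K=2^{\lceil2/\varepsilon\rceil}$, $k=\lfloor\log_K(T/2)\rfloor$ and $m=2k$. Set

$$\delta_j=2^{-j},\qquad N=\lceil T^{q+2}\rceil,\qquad p=\lceil\log_2N\rceil+1,\qquad d=mp+1.$$

Then $\gamma\ge1/8$ and $d=O(\log^2T)$. We use the tables in pairs.

**The pieces.** For odd $j$ and $v\in\mathcal U$, define

$$n_{j,v}=\frac{v^j}{\delta_j}-\frac{v^{j+1}}{16\,\delta_{j+1}},\qquad n_{j+1,v}=-n_{j,v}.$$

Let $v\ne v'$ be entries of the same table $\mathcal V_j$. Then $\|v-v'\|\le3\delta_j$. By (3), the product $\langle n_{j,v},v'-v\rangle$ is at most $-\delta_j/16$ for odd $j$, and at most $-\delta_j/128$ for even $j$. With $\theta=1/800$, the convex $2$-Lipschitz functions

$$\varphi_v(x)=\langle n_{j,v},x-v\rangle+\theta\|x-v\|,\qquad v\in\mathcal V_j,$$

therefore satisfy

$$\varphi_v(u)\le-\theta\|u-v\|.\tag{6}$$

Let $h_j=\max_{v\in\mathcal V_j}\frac12[\varphi_v]_+^2$. With $\beta=\theta/32$, define its Moreau envelope

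$$\tilde h_j(x)=\min_{y\in\mathbb R^d}\Big\{h_j(y)+\frac{\|x-y\|^2}{2\beta}\Big\}.$$

This function is convex, nonnegative, $1/\beta$-smooth, and zero at $u$. Its minimizing point $y=y(x)$ is a nonexpansive function of $x$ that fixes $u$, and $\nabla\tilde h_j(x)=(x-y)/\beta\in\partial h_j(y)$. By (6), $[\varphi_v(y)]_+\le2\|y-u\|$, so

$$\|\nabla\tilde h_j(x)\|\le4\|y-u\|\le4\|x-u\|.\tag{7}$$

**Curvature of a pair.** Take $x\ne u$ with $\langle n_{j,u},x-u\rangle\ge0$, and let $y=y(x)$. By (7),

$$\varphi_u(y)\ge(\theta-8\beta)\|x-u\|>\tfrac\theta2\|y-u\|.$$

Let $v$ be an entry that attains the maximum in $h_j(y)$. Then $\varphi_v(y)>0$, so (6) gives $\theta\|u-v\|\le2\|y-u\|$. Hence $\|y-v\|\le3\|y-u\|/\theta$, and

$$\varphi_v(y)\ge\varphi_u(y)>\zeta\|y-v\|,\qquad\text{where }\zeta=\theta^2/6.$$

Write $e=(y-v)/\|y-v\|$. By homogeneity, $\langle\nabla\varphi_v(y),e\rangle=\varphi_v(y)/\|y-v\|>\zeta$. For a unit vector $z$ with component $z_\perp$ orthogonal to $e$,

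$$z^\top\nabla^2\big(\tfrac12\varphi_v^2\big)(y)\,z\ \ge\ \langle\nabla\varphi_v(y),z\rangle^2+\theta\zeta\|z_\perp\|^2\ \ge\ \mu:=\theta\zeta^3/64.$$

For the last step, the second term is at least $\mu$ when $\|z_\perp\|\ge\zeta/8$. Otherwise $|\langle\nabla\varphi_v(y),z\rangle|\ge\zeta/2$.

The same estimate holds in a neighborhood of $y$, where $h_j$ is the maximum of the pieces active at $y$. So $h_j$ is $\mu$-strongly convex near $y$. For two points near $x$, let $\Delta x$, $\Delta y$ and $\Delta g$ be the differences of the points, their minimizing points and their gradients. Since $\Delta x=\Delta y+\beta\Delta g$,

$$\langle\Delta g,\Delta x\rangle\ge\mu\|\Delta y\|^2+\beta\|\Delta g\|^2\ge\tfrac\mu2\|\Delta x\|^2.$$

Thus $\tilde h_j$ is $\mu/2$-strongly convex near $x$.

For odd $j$, we have $n_{j+1,u}=-n_{j,u}$, so the half-spaces for $j$ and $j+1$ cover $\mathbb R^d$. The sum $\tilde h_j+\tilde h_{j+1}$ is therefore locally $\mu/2$-strongly convex away from $u$. By continuity, it is $\mu/2$-strongly convex everywhere.

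**The losses.** Let $t_i=\lfloor TK^{i-k}/2\rfloor$ for $0\le i\le k$, and let $t_{k+1}=T$. Then $1\le t_0\le K$ and $t_{i+1}\le2Kt_i$. The first $t_0$ losses are $\frac12\|x\|^2$. For $1\le i\le k$, split $(t_{i-1},t_i]$ into two intervals $I_{2i-1}$ and $I_{2i}$, each of length at least $t_i/4$. The loss on $I_j$ is $\tilde h_j$. The rounds after $t_k$ follow (H2) with $w=0$.

For $t\in(t_i,t_{i+1}]$, the modulus of $F_t$ is at least $\mu t_i/8$. So Assumption 3 holds with $\lambda=\mu/(16K)$. Property (H1) holds, and by (7) we may take $G=8$ and $H=1/\beta$.

By Carathéodory's theorem, $\nabla\tilde h_j(x)$ is a convex combination of the gradients of at most $d+1$ pieces active at $y(x)$. The envelope of the maximum of these pieces has the same value and gradient at $x$. The learner thus has capacity $\lceil T^q\rceil T(d+1)\ln|\mathcal U|$, which is at most $N/(200m^2)$ for large $T$. Since $\delta_{m+1}=2^{-2k-1}\ge T^{-\varepsilon}/2$, Lemma 2 gives

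$$\mathbb E[\mathrm{Reg}_T]\ge0.15\,T^{1/2-\varepsilon}-1-K.\qquad∎$$

### 5.4 Proof of Theorem 3

We first show that strong convexity forces random cuts to remove random points.

**Lemma 3.** Let $g$ be a bounded measurable subgradient of a $\mu$-strongly convex function on a convex body $P\subset\mathbb R^d$. If $y$ and $z$ are independent and uniform on $P$, then

$$\mathbb E\big[\langle g(y),z-y\rangle\big]_+\ge\frac{\mu\,\mathrm{diam}(P)^2}{144\cdot6^d}.$$

*Proof.* Let $z,z'$ be independent and uniform on $P$, with mean $\bar z$, and let $V=\mathbb E\|z-\bar z\|^2$. Put $y_1=(2z+z')/3$ and $y_2=(z+2z')/3$. Then

$$\langle g(y_1),z-y_1\rangle+\langle g(y_2),z'-y_2\rangle=\langle g(y_1)-g(y_2),y_1-y_2\rangle\ge\tfrac\mu9\|z-z'\|^2.$$

By symmetry, $\mathbb E\langle g(y_1),z-y_1\rangle\ge\mu V/9$. Given $z$, the density of $y_1$ is at most $3^d$ times the uniform density on $P$. The expectation in the lemma is therefore at least $\mu V/3^{d+2}$.

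For any $x\in P$, the density of $(z+x)/2$ is at most $2^d$ times the uniform density. Hence $\frac14\|x-\bar z\|^2\le\mathbb E\|(z+x)/2-\bar z\|^2\le2^dV$. This gives $\mathrm{diam}(P)^2\le2^{d+4}V$, and the lemma follows. ∎

Let $u$ minimize $F_T$. On the unmarked rounds of any interval within $[1,T_0]$, OGD has regret at most $\sqrt{T_0}$ against every point. There are at most $T_0/\sqrt T\le\sqrt{T_0}$ marked rounds, and each costs at most $1$. With Lemma 1,

$$\mathrm{Reg}_T\le2\sqrt{T_0}+C_0\Big(1+\|u-c\|\sqrt{T\ln(T+1)}\Big).\tag{8}$$

This proves the claim for general convex losses. From now on, let $T$ be sufficiently large in terms of $d$, $q$ and $\lambda$.

**Case 1: $u$ is poor on some block.** Suppose some $y\in\mathcal X$ beats $u$ by more than $\epsilon b$ on one block. Compare the learner with $y$ on this block, and with $u$ elsewhere. Since $\epsilon b\ge T^{1/2+4\alpha}$,

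$$\mathrm{Reg}_T\le4\sqrt{T_0}-\epsilon b+O(\sqrt{T\log T})\le0.$$

**Case 2: $u$ is $\epsilon b$-optimal on every block.** Let $g_k(y)$ be the average of $\nabla f_t(y)$ over block $k$. Convexity gives $\langle g_k(y),u-y\rangle\le\epsilon$ for all $k$ and $y$.

The estimate $\hat g_k(y)$ is an average of $n$ independent vectors of norm at most $1$, with mean $g_k(y)$. Apply Hoeffding's inequality in each coordinate. Except with probability $2dQT\exp(-T^\alpha/(2d))\le1/T$, every probe satisfies

$$\|\hat g_k(y)-g_k(y)\|\le\epsilon.\tag{9}$$

Under (9), no cut removes a point of $(1-\epsilon)u+\epsilon\mathcal X$. So $u\in P_k$ for all $k$, and the volume safeguard is never triggered.

Call $z$ *safe after block $k$* if $\langle g_i(y),z-y\rangle\le4\epsilon$ for every probe $y$ of every block $i\le k$. Under (9), every point of $P_{k+1}$ is safe after block $k$. Define

$$h_i(z)=\Pr_{y\sim P_i}\big[\langle g_i(y),z-y\rangle>4\epsilon\big],$$

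where $y\sim P$ denotes a uniform point of $P$. Given the past, a safe point $z$ remains safe through block $i$ with probability at most $e^{-Qh_i(z)}$. Hence

$$\mathbb E_{z\sim\mathcal X}\Big[\mathbf 1\{z\text{ is safe after block }k\}\exp\Big(Q\sum_{i\le k}h_i(z)\Big)\Big]$$

is a nonnegative supermartingale in $k$ that starts at $1$. By Ville's inequality, it never exceeds $T$, except with probability $1/T$. On this event and (9), restrict the average to $P_{k+1}$ and apply Jensen's inequality. For all $k$, we obtain

$$Q\,\mathbb E_{z\sim P_{k+1}}\sum_{i\le k}h_i(z)\le\ln(T\epsilon^{-d})\le(d+1)\ln T.\tag{10}$$

**A window in which the volume shrinks slowly.** Let $m=\lfloor1/(21\alpha)\rfloor\ge1/(42\alpha)$, and let $k_\ell=\lceil T^{1/8}\rceil\lceil1/\epsilon\rceil^\ell$ for $0\le\ell\le m$. Since $\alpha\le1/40$, we have $k_m=O(T^{15/56})$ and $J=\Omega(T^{11/40})$. So $k_m\le J$.

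The $m$ ratios $\mathrm{vol}(P_{k_\ell+1})/\mathrm{vol}(P_{k_{\ell-1}+1})$ have product at least $\epsilon^d$. Hence, for some $j=k_{\ell-1}$ and $k=k_\ell$,

$$\theta:=\frac{\mathrm{vol}(P_{k+1})}{\mathrm{vol}(P_{j+1})}\ge\epsilon^{d/m}\ge T^{-126\alpha^2d}\ge T^{-(1+q)/12}.$$

We also have $j\le\epsilon k$ and $k\ge T^{1/8}/\epsilon$. Therefore $Q\theta k\ge T^{1/24}/\epsilon$.

Let $P=P_{k+1}$. For $j<i\le k$, the inclusions $P\subseteq P_i\subseteq P_{j+1}$ give

$$\Pr_{y\sim P}\big[\langle g_i(y),z-y\rangle>4\epsilon\big]\le h_i(z)/\theta.$$

Every product $\langle g_i(y),z-y\rangle$ is at most $1$. Bounding the first $j$ products by $1$ and using (10) for the rest,

$$\mathbb E_{y,z\sim P}\Big[\Big\langle\sum_{i\le k}g_i(y),\,z-y\Big\rangle\Big]_+\le j+4\epsilon k+\frac{(d+1)\ln T}{Q\theta}\le6\epsilon k.$$

The sum $\sum_{i\le k}g_i$ is a subgradient of $F_{kb}/b$, which is $\lambda k$-strongly convex by Assumption 3. Lemma 3 yields $\mathrm{diam}(P)^2\le864\cdot6^d\epsilon/\lambda$.

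Both $u$ and $c$ lie in $P$, so $\|u-c\|=O(T^{-3\alpha/2})$. Then (8) gives $\mathrm{Reg}_T=O(T^{1/2-\alpha})$. The two failure events have total probability at most $2/T$, and add at most $2$ to the expected regret. ∎

### 5.5 Proof of Theorem 5

Each $\sigma_t$ is $2$-Lipschitz and takes values in $[0,2]$. Let $\chi_t$ indicate that $\sigma_t$ is stored.

**Accuracy of the sample.** We claim that, with probability at least $1-1/T$,

$$|\hat\Phi_t(y)-\Phi_t(y)|\le\tfrac12\big(\Phi_t(y)+\nu_t\big)\qquad\text{for all }t\le T,\ y\in\mathcal X.\tag{11}$$

Let $\tau$ be the first time at which (11) fails. Take a $1/(8T^2)$-net of $\mathcal X$ with at most $(17T^2)^d$ points. The function $\hat\Phi_t-\Phi_t$ is $2T^2$-Lipschitz, $\Phi_t$ is $2T$-Lipschitz, and $\nu_t\ge2$. So if $\tau\le T$, some net point $y$ satisfies $|\hat\Phi_\tau(y)-\Phi_\tau(y)|>\frac14(\Phi_\tau(y)+\nu_\tau)$. This deviation exceeds $V/8$, where $V$ is the least power of $2$ with $V\ge\Phi_\tau(y)+\nu_\tau$.

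For fixed $y$ and $V$, consider

$$X_t=(\chi_t/p_t-1)\,\sigma_t(y)\,\mathbf 1\{t\le\tau,\ \Phi_t(y)+\nu_t\le V\}.$$

The indicator is known before $\chi_t$ is drawn, so the $X_t$ are martingale differences. If $p_t=1$, then $X_t=0$. If $p_t<1$ and the indicator is $1$, then (11) at time $t-1$ gives

$$\sigma_t(y)/p_t\le\big(\hat\Phi_{t-1}(y)+\nu_t\big)/L\le2V/L.$$

Thus $|X_t|\le2V/L$, and the conditional variances sum to at most $2V^2/L$. Freedman's inequality (Freedman, 1975) gives $\Pr[|\sum_tX_t|>V/8]\le2e^{-L/300}$.

Since $\Phi_t(y)+\nu_t$ is nondecreasing in $t$, a failure of (11) implies this event for some pair $(y,V)$. A union bound over the net and the $O(\log T)$ possible values of $V$ proves the claim.

**Size of the sample.** Assume (11). Since $\sigma_t\le2\le\nu_t$, we have $\hat\Phi_{t-1}+\nu_t\ge\frac14(\Phi_t+\nu_t)$. Let $y_t$ minimize $\Phi_t$, with value $\Phi_t^*$. For $y$ at distance $\rho$ from $y_t$,

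$$\sigma_t(y)\le\Phi_t^*-\Phi_{t-1}^*+2\rho,$$

$$\Phi_t(y)+\nu_t\ge\Phi_t^*+2+t\big(\tfrac\lambda2\rho^2+\delta^2\big)\ge\Phi_t^*+2+t\rho\delta\sqrt{2\lambda}.$$

The values $\Phi_t^*$ are nondecreasing and at most $2T$. Therefore

$$\sum_{t=1}^Tp_t\le1+4L\sum_{t=1}^T\Big(\frac{\Phi_t^*-\Phi_{t-1}^*}{\Phi_t^*+2}+\frac{\sqrt{2/\lambda}}{t\delta}\Big)=O\Big(\frac{d\log^2T}{\delta\sqrt\lambda}\Big).$$

The process $\exp\big(\sum_{s\le t}(\chi_s-2p_s)\big)$ is a supermartingale. So $\sum_t\chi_t\le2\sum_tp_t+\ln T$, except with probability $1/T$. This proves the memory bound.

**Regret.** Let $u$ minimize $F_T$, and let $c$ be the center chosen after $n\ge1$ rounds. By (11),

$$\Phi_n(c)\le2\hat\Phi_n(c)+\nu_n\le2\hat\Phi_n(u)+\nu_n\le3\Phi_n(u)+2\nu_n.$$

The function $\Phi_n$ is $\lambda n$-strongly convex, and it is nonnegative at the midpoint of $c$ and $u$. Hence

$$\frac{\lambda n}8\|c-u\|^2\le\frac{\Phi_n(c)+\Phi_n(u)}2\le2\Phi_T(u)+2+\delta^2n.$$

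This center is used for at most $n$ rounds. Apply Lemma 1 to each of the $O(\log T)$ copies, and substitute into (2):

$$\mathrm{Reg}_T\le O\Big(\sqrt{\frac{\log T}\lambda}\Big)\Big(\log T\,\sqrt{\Phi_T(u)+1}+\delta\sqrt T\Big)-\Phi_T(u).$$

Maximizing the right side over $\Phi_T(u)\ge0$ completes the proof. ∎

## 6. Conclusion and Future Work

Curvature of the cumulative loss gives FTL logarithmic regret, but exploiting it requires far more access to the original functions than the classical curvature conditions do. With $T^q$ gradient queries per round in dimension $d\ge36(1+q)$, it improves the exponent $1/2$ by only $\Theta(\sqrt{(1+q)/d})$. With full information in polylogarithmic dimension, the optimal product of regret and memory is $\widetilde\Theta(\sqrt T)$, until the regret becomes polylogarithmic. A universal method that inherits the guarantee of FTL must pay these costs, whichever experts it combines.

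Three questions remain. First, the constants $3$ and $1/40$ in Theorems 1 and 3 do not match. Second, we do not know the smallest dimension in which gradient feedback forces polynomial regret. Third, Theorem 2 lets the dimension grow with $T$, and the minimax regret for smooth losses in fixed dimension is not settled here.
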